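\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{Propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\begin{document}

\title{Convexity of losses and optimal input in a G/M/$c$ queue with constant impatience time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note asks which arrival stream loses the fewest customers in a first-come first-served queue with $c$ identical exponential servers and a constant impatience time $\tau\geq 0$. Firstly, for an initially empty system, the expectation of any nondecreasing convex function of the number of losses is shown to be jointly convex in the inter-arrival times and $\tau$. Secondly, at a given arrival rate the long-run loss probability is uniquely minimized by equally spaced arrivals among all stationary inputs, and by Erlang renewal input among all Markovian arrival processes with $m$ phases. This holds for every $c$ and includes the pure loss system $\tau=0$. Thirdly, among finite i.i.d.\ impatience times, only constant ones give the convexity at all service rates. With one server and a two-point impatience time, equal spacing can even be worse than a random renewal input.
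\end{abstract}

\section{Introduction}

In a queue with bounded waiting time, a customer is lost exactly when he finds that the remaining load of every server exceeds the bound. For exponential servers, Swensen (1986) found the joint stationary distribution of these loads when the inter-arrival times are Coxian, and Swensen (2022) extended the result to phase type distributions. The waiting times were studied by Kawanishi and Takine (2015) for phase type input, and by Choi, Kim and Zhu (2004) and Kawanishi and Takine (2016) for Markovian arrival processes (MAPs). The formulas involve eigenvalues or matrix exponentials and treat one input at a time. They leave open what the larger classes of inputs can achieve. If the arrival rate and the number of phases are fixed, can a phase type distribution, or a MAP with suitably correlated intervals, keep the servers busier than every Coxian input? Which input is best?

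Our model has $c$ identical exponential servers of rate $\mu$, which take the customers in order of arrival. A customer is lost if his service cannot begin within $\tau$ time units, where $0\leq\tau<\infty$. The arrival times are arbitrary, but independent of the service times.

The answer is that the Erlang renewal process is the unique best MAP with $m$ phases. If the restriction on the phases is dropped, equal spacing is the unique best stationary input. Both facts come from Theorem \ref{th:1}, by which the expected number of losses is a jointly convex function of the arrival times. This is a special feature of the constant impatience time, since it fails, at some service rate, for every other distribution on $[0,\infty)$. The key to the proof is the pair of identities (\ref{eq:arr}) and (\ref{eq:dead}) in Appendix A.

The closest earlier work concerns either $\tau=0$ or a single server. For the pure loss system, Bene\v{s} (1959) showed that equal spacing is optimal among renewal inputs, and Fleischmann (1976) studied the optimal stationary input for two servers. For one server with finite capacity, comparisons of losses under convex and directionally convex orders are due to Miyazawa and Shanthikumar (1991) and Shioda and Ishii (2004). We know of no earlier proof that equal spacing is optimal among all stationary inputs for general $c$, even when $\tau=0$.

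Three ideas are borrowed. The plan of proving convexity in the inter-arrival times and then applying Jensen's inequality was used by Hajek (1983) for the delay at a single exponential server. Carrying inequalities backwards through a product of event operators is a standard device, see Koole (1998). Here it is applied to a quadratic form with two auxiliary variables. The result for MAPs rests on the theorem of O'Cinneide (1991) that the Erlang distribution is the least variable phase type distribution in the convex order.

We write $Y\leq_{cx}Y'$ if $Eg(Y)\leq Eg(Y')$ for all convex $g$. A MAP with $m$ phases is given by $m\times m$ matrices $D_0$ and $D_1$, which contain the rates of transitions without and with an arrival. The matrix $D_0$ is nonsingular and $D_0+D_1$ is an irreducible generator. The phase type renewal process $(\boldsymbol{\gamma},T)$ has $D_0=T$ and $D_1=-T\mathbf{e}\boldsymbol{\gamma}$, where $\mathbf{e}$ is a column of ones.

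Section 2 states the convexity theorem and outlines its proof. The optimal inputs are determined in section 3, and random impatience times are treated in section 4. Appendix A contains the proof of the convexity theorem, and Appendix B the supporting lemmas.

\section{Convexity of the losses}

Let customers $1,\ldots,n$ arrive at times $t_1,\ldots,t_n$, and put $a_i=t_{i+1}-t_i$. Simultaneous arrivals are taken in the order of their numbers. It is convenient to give customer $i$ his own deadline $s_i$ for the start of service. If he finds the remaining loads $V_1,\ldots,V_c$, he is lost when $\min_j V_j>s_i-t_i$. Otherwise his service time is added to a smallest load. Let $X_n$ be the number of lost customers.

\begin{Assumption}\label{ass:1}
\begin{itemize}
\item[i)] The system is empty before the first arrival, and the service times are independent and exponential with rate $\mu$.
\item[ii)] The point $(\mathbf{t},\mathbf{s})$ belongs to the convex cone
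\[
C=\{t_1\leq\cdots\leq t_n,\quad s_1\leq\cdots\leq s_n,\quad t_i\leq s_i \mbox{ for all } i\}\subset\mathbb{R}^{2n}.
\]
\end{itemize}
\end{Assumption}

{\em Remark 1.} A constant impatience time corresponds to $s_i=t_i+\tau$. With random impatience times the deadlines need not come in the order of arrival, so $ii)$ may fail.

\begin{Theorem}\label{th:1}
Let $f$ be nondecreasing and convex on $\{0,1,2,\ldots\}$. Under Assumption \ref{ass:1}, for all $c$, $\mu$ and $n$, the function
\[
F(\mathbf{t},\mathbf{s})=Ef(X_n)
\]
is continuous and convex on $C$. In particular, with a constant impatience time, $Ef(X_n)$ is jointly convex in $(a_1,\ldots,a_{n-1},\tau)\in[0,\infty)^n$.
\end{Theorem}

{\em Remark 2.} The theorem cannot be proved one customer at a time. For $c=2$, $\mu=1$ and $\tau=0$, the fourth customer is lost with probability
\[
(e^{-a_2}+e^{-a_1-a_2}-e^{-a_1-2a_2})e^{-2a_3}.
\]
When $a_1=0$ this is strictly concave in $a_2$ near zero. Convexity appears only when the loss probability $e^{-a_1-2a_2}$ of the third customer is added.\\

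The proof in Appendix A has three steps. In the first, the order of the $2n$ arrivals and deadlines is fixed, and $F$ is written as a product of operators. Between two events the number of customers is a pure death process with generator $Q$.

In the second step the second derivative of this product is shown to be nonnegative. The difficulty is that $Q$ commutes neither with an arrival nor with a deadline. Moving $Q$ past an arrival multiplies it by the ratio of two consecutive death rates. Moving $Q$ past a loss turns it into a difference in the number of losses. For $Q^2$ the same rules hold up to a remainder, and both remainders turn out to be nonnegative.

In the third step we check that the gradient of $F$ does not jump when an arrival and a deadline change places. The convex pieces therefore join to a convex function.

\section{Inputs with smallest loss probability}

In this section the impatience time is a constant $\tau$. Write $L_n(a_1,\ldots,a_{n-1})=EX_n$. A stationary input is a strictly stationary sequence $A=(A_i)_{i\in\mathbb{Z}}$ of nonnegative inter-arrival times with mean $1/\lambda\in(0,\infty)$. It need not be ergodic. Its loss probability is
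\[
B(A)=\lim_{n\to\infty}\frac1n EL_n(A_1,\ldots,A_{n-1}),
\]
which exists by Lemma \ref{lem:2}. A MAP is made a stationary input by giving the chain of phases at the arrival epochs its stationary distribution.

\begin{Theorem}\label{th:2}
Consider the first-come first-served G/M/$c$ queue with constant impatience time $\tau\geq0$. Let $A$ and $A'$ be stationary inputs with the same rate $\lambda$, such that one of the following holds.
\begin{itemize}
\item[i)] $A'$ is arbitrary, and $A_i=1/\lambda$ for all $i$.
\item[ii)] $A'$ is a MAP with $m$ phases, and $A$ is the Erlang renewal input of order $m$.
\item[iii)] Both are renewal inputs, $A_1>0$ a.s., and $A_1\leq_{cx}A_1'$.
\end{itemize}
Then the corresponding numbers of losses satisfy $Ef(X_n)\leq Ef(X_n')$ for all $n$ and all nondecreasing convex $f$. Moreover,
\[
B(A)\leq B(A'),
\]
with equality only if the sequences $A$ and $A'$ have the same distribution.
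\end{Theorem}

{\em Proof.} We use two published results. By Strassen (1965), integrable random variables with $Y\leq_{cx}Y'$ can be coupled so that $E(Y'\mid Y)=Y$. By O'Cinneide (1991), if $Y$ is of phase type with at most $m$ phases and $G$ is Erlang of order $m$ with mean one, then $(EY)G\leq_{cx}Y$.

In each case we construct a jointly stationary pair $(A,A')$ with
\begin{equation}\label{eq:mart}
A_i>0\quad\mbox{and}\quad E(A_i'\mid A)=A_i\qquad\mbox{a.s.\ for all } i,
\end{equation}
where the conditioning is on the whole sequence $A$. In case $i)$ there is nothing to construct. In case $iii)$ we take independent copies of Strassen's coupling.

In case $ii)$ let $J_i$ be the phase just after arrival $i$. Given $J=(J_i)$, the $A_i'$ are independent, and the distribution of $A_i'$ depends only on $(J_i,J_{i+1})$. By Lemma \ref{lem:4} it is of phase type with at most $m$ phases. Denote its mean by $\alpha(J_i,J_{i+1})$, so that $E\alpha(J_i,J_{i+1})=1/\lambda$.

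Let $G=(G_i)$ be i.i.d.\ Erlang variables of order $m$ with mean one, independent of $J$. For each possible pair of phases $(p,q)$, the two quoted results give a transition kernel that carries $G_i$ to a variable with the required distribution and with conditional mean $\alpha(p,q)G_i$. Given $(J,G)$, draw the $A_i'$ independently from the kernels belonging to $(J_i,J_{i+1})$. Then $A'$ is the given MAP, and
\[
E(A_i'\mid G)=E\alpha(J_i,J_{i+1})\,G_i=G_i/\lambda .
\]
Hence (\ref{eq:mart}) holds with $A_i=G_i/\lambda$.

Theorem \ref{th:1} and Jensen's inequality, applied conditionally on $A$, now give $Ef(X_n)\leq Ef(X_n')$. The choice $f(j)=j$ gives $B(A)\leq B(A')$. By Lemma \ref{lem:3}, equality forces $A_i'=A_i$ a.s.\ for all $i$. $\blacksquare$\\

{\em Remark 3.} In the steady state of the PH/M/$c$ and MAP/M/$c$ models, customers are accepted and served at the same rate, so
\[
\lambda(1-B)=\mu\sum_{j=1}^cP(V_j>0).
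\]
Thus Erlang input maximizes the expected number of servers with a positive remaining load. Since the Erlang distribution is Coxian, the best input in each of the larger classes already belongs to the class of Swensen (1986).\\

{\em Remark 4.} Multiplying $\mu$ by a constant has the same effect on the losses as multiplying all the $a_i$ and $\tau$ by it. So for every stationary input, $B$ is convex in $\mu$ as well as in $\tau$. If $\tau=0$ and a fixed input of rate one is run at speed $\lambda$, then $B$ is a convex function of $\mu/\lambda$. The loss rate $\lambda B$ is therefore jointly convex in $(\lambda,\mu)$. For Poisson input this last fact is due to Harel (1990).\\

{\em Remark 5.} Theorem \ref{th:2} does not extend to arbitrary service times. Let $c=1$ and $\tau=0$, and let all service times equal $1$. The constant spacing $3/4$ loses every second customer. The repeated pattern $0,\,9/8,\,9/8$ has the same mean and loses every third.

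\section{Random impatience times}

Now let the impatience times $s_i-t_i$ be independent copies of a random variable $\Theta$ with values in $[0,\infty)$, independent of arrivals and services. Assumption \ref{ass:1} $i)$ is kept.

\begin{Theorem}\label{th:3}
Fix $c\geq1$. The expectation $EX_n$ is a convex function of $(a_1,\ldots,a_{n-1})\in[0,\infty)^{n-1}$ for every $n$ and every $\mu>0$ if and only if $\Theta$ is a.s.\ constant.
\end{Theorem}

{\em Proof.} Sufficiency is contained in Theorem \ref{th:1}. For necessity, let $n$ customers arrive at time $0$ and one more at time $t$. Let $W_n$ be the smallest load at time $0$ after the first $n$ have been accepted or rejected. Their losses do not depend on $t$, so
\[
g_n(t)=P(W_n>t+\Theta)
\]
must be convex on $[0,\infty)$. Here $\Theta$ is independent of $W_n$.

Just after a customer has been accepted with waiting time $u>0$, the $c$ loads exceed $u$ by independent exponential amounts, by lack of memory. Hence the distinct values of $W_c,W_{c+1},\ldots$ are consecutive points of a Poisson process of rate $c\mu$. The sequence stays at a point $u$ for a geometric number of steps, with success probability $p(u)=P(\Theta\geq u)$, and it stays forever if $p(u)=0$.

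Suppose first that $\Theta$ is unbounded. Put $I(w)=\int_0^w du/p(u)$, and let $N(w)$ be the first $n$ with $W_n>w$. Then $N(w)-c$ is compound Poisson, with mean $c\mu I(w)$ and variance at most $2c\mu w/p(w)^2$. Thus $N(w)/(c\mu)\to I(w)$ in probability as $\mu\to\infty$. Choose $v$ with $P(\Theta<v/2)>3/4$, and let $n=\lceil c\mu I(v)\rceil$. Since $I$ is strictly increasing, $W_n\to v$ in probability. Therefore $\liminf g_n(v/2)>3/4$ and $g_n(2v)\to0$. For large $\mu$ this contradicts
\[
g_n(v/2)\leq\tfrac34g_n(0)+\tfrac14g_n(2v).
\]

Suppose next that $\Theta$ has a finite essential supremum $b$, and fix $\mu$. As $n\to\infty$, $W_n$ increases to the first Poisson point beyond $b$, which exceeds $b$ by an exponential amount of rate $c\mu$. The convex function $g=\lim g_n$ therefore satisfies
\[
g(0)=1,\qquad g(t)=e^{-c\mu(t-b)}Ee^{-c\mu\Theta},\quad t\geq b.
\]
Since $g$ lies above its right tangent at $b$,
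\[
1\geq(1+c\mu b)Ee^{-c\mu\Theta}\geq(1+c\mu b)(1-c\mu E\Theta).
\]
This holds for arbitrarily small $\mu$ only if $E\Theta\geq b$, that is, if $\Theta=b$ a.s. $\blacksquare$\\

The optimality of equal spacing can fail too, even among renewal inputs.

\begin{Propo}
Let $c=1$ and $\mu=1$. Let $\Theta$ equal $\tau>0$ with probability $p\in(0,1)$ and $0$ with probability $q=1-p$. Let the inter-arrival times be independent and equal to $\tau-\varepsilon$ or $\tau+\varepsilon$ with probability $1/2$ each. As $\varepsilon\downarrow0$, the long-run loss probability is
\[
B_\varepsilon=B_0-\tfrac12\,pqx\beta_0(1-B_0)\,\varepsilon+O(\varepsilon^2),
\]
where $x=e^{-\tau}$, $\beta_0=x/(1-p\tau x)$, and $B_0=(q+px)\beta_0<1$ is the value at $\varepsilon=0$. In particular $B_\varepsilon<B_0$ for small $\varepsilon>0$.
\end{Propo}

{\em Proof.} Let $0\leq\varepsilon<\tau/2$, and let a customer who will be lost stay in line until his deadline. An arrival then finds $0$, $1$ or $2$ customers. In the last case the waiting one has exactly $\varepsilon$ time units left. The numbers found thus form a Markov chain. It has a unique stationary distribution $(\pi_0,\pi_1,\pi_2)$, because state $0$ can be reached in one step from every state.

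The load $W$ that is found equals zero in state $0$, and has density $e^{-w}$ in state $1$. In state $2$ it has density $we^{-w}$ for $w<\varepsilon$ and $(1+\varepsilon)e^{-w}$ for $w>\varepsilon$. With $\beta=\pi_1+\pi_2$ this gives
\begin{equation}\label{eq:Beps}
B_\varepsilon=(q+px)\beta+px\varepsilon\pi_2 .
\end{equation}
The next state is $2$ when the arrival has impatience time $\tau$, the next interval is the short one, and $W>\tau-\varepsilon$. Hence $\pi_2=\beta px/2+O(\varepsilon)$.

The load just after the arrival exceeds $w$ with probability
\[
P(W>w)+e^{-w}E(e^W;\ W\leq w,\mbox{ accepted}).
\]
For $w\geq\varepsilon$ and the states $0$, $1$, $2$ this equals, respectively,
\[
e^{-w},\qquad e^{-w}[1+p(w\wedge\tau)],\qquad
e^{-w}[(1+\varepsilon)(1+p(w\wedge\tau))-p\varepsilon-p\varepsilon^2/2].
\]
Averaging over $w=\tau\pm\varepsilon$ gives the probabilities that the next state is not $0$. Therefore
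\[
\beta=(1-\beta)x+\beta x(1+p\tau-p\varepsilon/2)+\pi_2\varepsilon x(q+p\tau)+O(\varepsilon^2).
\]
Since $x(1+p\tau)<1$, we have $0<\beta_0<1$, and solving for $\beta$ yields
\[
\beta=\beta_0-\tfrac12\,px\beta_0(1-q\beta_0)\varepsilon+O(\varepsilon^2).
\]
Insert this in (\ref{eq:Beps}) and use $(q+px)(1-q\beta_0)-px=q(1-B_0)$. $\blacksquare$

\section*{Appendices}
\appendix

\section{The backward recursion and its derivatives}

Here we prove Theorem \ref{th:1}. Put $f(j)=f(0)$ for $j<0$, so that $f$ is nondecreasing and convex on $\mathbb{Z}$.

{\em Step 1: a product formula.} Let every customer join the line, and let him leave at his deadline if his service has not begun. This does not change who is lost.

Call an ordering of the $n$ arrivals and $n$ deadlines admissible if the arrivals come in their natural order, the deadlines do too, and each arrival precedes its own deadline. For such an ordering, let $x_\ell$ be the time of event $\ell+1$ minus the time of event $\ell$. The inequalities $x_1,\ldots,x_{2n-1}\geq0$ define a closed convex subset of $C$, which we call a cell. The cells cover $C$.

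Fix a cell and process the events in its order, also when some of them are simultaneous. At any stage let $k$ be the number of customers present and $j$ the number lost so far, and put
\[
K=c+(\mbox{number of arrivals so far})-(\mbox{number of deadlines so far}).
\]
Since the deadlines are ordered, customers leave the line in order of arrival, whether they are served or lost. The $(k-c)^+$ waiting customers are thus the latest arrivals. It follows that $k\leq K$, and that a deadline causes a loss if and only if $k=K$ just before it. Just before a deadline we always have $K\geq c+1$.

Let $r_k=\mu(k\wedge c)$. For functions $h$ on $\{0,\ldots,K\}\times\mathbb{Z}$ define
\[
\nabla h(k,j)=h(k,j)-h(k-1,j)\quad(k\geq1),\qquad \Delta h(k,j)=h(k,j)-h(k,j-1).
\]
Between events $k$ is a death process with generator
\[
Qh(k,j)=-r_k\nabla h(k,j)\quad(k\geq1),\qquad Qh(0,j)=0.
\]
An arrival and a deadline act, respectively, by
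\[
Uh(k,j)=h(k+1,j),\qquad
Rh(k,j)=\begin{cases}h(k,j),&k<K,\\ h(K-1,j+1),&k=K,\end{cases}
\]
where $K$ is the value just before the event. The operator $\Delta$ commutes with $Q$, $U$ and $R$. On the cell,
\begin{equation}\label{eq:prod}
F=\big(M_1e^{x_1Q}M_2e^{x_2Q}\cdots e^{x_{2n-1}Q}M_{2n}f\big)(0,0),
\end{equation}
where each $M_\ell$ is $U$ or $R$, and $f(k,j)=f(j)$. The right-hand side is analytic in $(x_\ell)$. As there are finitely many closed cells, $F$ is continuous on $C$.

A function obtained by applying a final portion of the factors in (\ref{eq:prod}) to $f$ will be called a tail. By Lemma \ref{lem:1}, every tail satisfies
\begin{equation}\label{eq:mono}
0\leq\nabla h(k,j)\leq\Delta h(k,j),\qquad k\geq1.
\end{equation}

{\em Step 2: convexity on a cell.} Fix a real vector $(\xi_\ell)$, and let a dot denote differentiation with respect to $(x_\ell)$ in this direction. For a tail $h$ and real numbers $z$ and $y$, put
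\[
H[h](k,j;z,y)=\big\{\ddot h+2(zQ-y\Delta)\dot h+(zQ-y\Delta)^2h\big\}(k,j).
\]
We claim that $H[h]\geq0$ for all tails and all arguments. For the shortest tail,
\[
H[f](k,j;z,y)=y^2\Delta^2f(j)\geq0.
\]
We now consider the three kinds of factor that can be put in front of a tail $h$.

For an interval between events, $h$ does not depend on $x_\ell$, and $Q$ commutes with $\Delta$. Differentiation gives
\begin{equation}\label{eq:gap}
H[e^{x_\ell Q}h](\cdot,\cdot\,;z,y)=e^{x_\ell Q}H[h](\cdot,\cdot\,;z+\xi_\ell,y).
\end{equation}

For an arrival, put $\rho_k=r_k/r_{k+1}$. This equals $k/(k+1)$ for $k<c$ and $1$ for $k\geq c$, so it is nondecreasing in $k$. For any function $g$ we have $QUg(k,j)=\rho_kQg(k+1,j)$. Also, for $k\geq1$,
\begin{align*}
Q^2Uh(k,j)&=r_k^2\,[\nabla h(k+1,j)-\rho_{k-1}\nabla h(k,j)],\\
\rho_k^2\,Q^2h(k+1,j)&=r_k^2\,[\nabla h(k+1,j)-\rho_k\nabla h(k,j)],
\end{align*}
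and for $k=0$ both left-hand sides vanish. Hence
\begin{equation}\label{eq:arr}
H[Uh](k,j;z,y)=H[h](k+1,j;\rho_kz,y)+z^2r_k^2(\rho_k-\rho_{k-1})\nabla h(k,j),
\end{equation}
where the last term is absent for $k=0$.

For a deadline and $k<K$ we have $H[Rh](k,j;z,y)=H[h](k,j;z,y)$, because only states with at most $k$ customers are involved. For $k=K$ we use $r_K=r_{K-1}=c\mu$. For any function $g$,
\begin{equation}\label{eq:QR}
QRg(K,j)=-c\mu\,\Delta g(K-1,j+1),
\end{equation}
and so
\begin{align*}
Q^2Rh(K,j)&=(c\mu)^2[\Delta h(K-1,j+1)-\nabla h(K-1,j)]\\
&=(c\mu)^2\Delta^2h(K-1,j+1)+(c\mu)^2(\Delta h-\nabla h)(K-1,j).
\end{align*}
Collecting terms gives
\begin{equation}\label{eq:dead}
\begin{split}
H[Rh](K,j;z,y)={}&H[h](K-1,j+1;0,y+c\mu z)\\
&+(c\mu z)^2(\Delta h-\nabla h)(K-1,j).
\end{split}
\end{equation}

The matrix $e^{x_\ell Q}$ is stochastic, and the last terms of (\ref{eq:arr}) and (\ref{eq:dead}) are nonnegative by (\ref{eq:mono}). The claim follows by induction. Applied to the whole product at $(k,j;z,y)=(0,0;0,0)$, it gives $\ddot F\geq0$. Thus $F$ is convex on the cell.

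The recursion also gives a formula that is used in Lemma \ref{lem:3}. Attach to each path of the queue a pair $(z,y)$ that starts at $(0,0)$. Interval $\ell$ adds $\xi_\ell$ to $z$. An arrival that finds $k$ customers multiplies $z$ by $\rho_k$. A loss adds $c\mu z$ to $y$ and then sets $z$ to zero. Let $S$ be the sum of the last terms of (\ref{eq:arr}) and (\ref{eq:dead}) over the arrivals and losses of the path, each evaluated at the values of $k$, $j$ and $z$ just before the event. Iterating (\ref{eq:gap}), (\ref{eq:arr}) and (\ref{eq:dead}) yields
\begin{equation}\label{eq:sum}
\ddot F=E\big[S+y_{\rm final}^2\,\Delta^2f(X_n)\big].
\end{equation}

{\em Step 3: joining the cells.} In the interior of $C$, cells meet only on the hyperplanes $s_i=t_p$ with $i<p$. Consider an interior point that lies on exactly one of them. Two cells meet there, and their orderings differ by the exchange of deadline $i$ and arrival $p$. Near the point, the two expressions (\ref{eq:prod}) agree on the hyperplane. To see that their gradients agree at the point, it is enough to compare the derivatives with respect to $s_i$.

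Increasing $s_i$ lengthens the interval before deadline $i$ and shortens the one after it. Differentiation therefore replaces the corresponding factor $R$ by $R'=QR-RQ$. By (\ref{eq:QR}),
\[
R'g(k,j)=-c\mu\,\mathbf{1}\{k=K\}\,(\Delta g-\nabla g)(K-1,j+1).
\]
At the point considered no time passes between the two events, so we must compare $R'U$ with $UR'$. Let $K$ now be the value before both events. The deadline occurs at the value $K$ in the first order and $K+1$ in the second, and
\[
R'Uh(k,j)=-c\mu\,\mathbf{1}\{k=K\}\,(\Delta h-\nabla h)(K,j+1)=UR'h(k,j).
\]
All other factors are the same, so the gradients agree.

Take a segment in the interior of $C$ whose endpoints lie on none of the hyperplanes and which meets no intersection of two of them. Along it $F$ is continuously differentiable and piecewise convex, hence convex. The intersections have codimension two, so every segment in $C$ is a limit of such segments. Since $F$ is continuous, it is convex on $C$. $\blacksquare$

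\section{Auxiliary lemmas}

Two copies of the death process will be coupled as follows. Both step down together at the rate of the lower one, and the upper one steps down alone at the difference of their rates. This preserves their order, and copies that have met stay together.

\begin{lemma}\label{lem:1}
Every tail satisfies (\ref{eq:mono}), that is,
\[
h(k,j-1)\leq h(k-1,j)\leq h(k,j),\qquad 1\leq k\leq K.
\]
\end{lemma}

{\em Proof.} The inequalities hold for $f$ and are clearly preserved by $U$. They imply that $h$ is nondecreasing in $j$. For $k=0$ this follows from $h(0,j-1)\leq h(1,j-1)\leq h(0,j)$.

For $Rh$ only the case $k=K$ is new, and there the inequalities read
\[
h(K-1,j)\leq h(K-1,j)\leq h(K-1,j+1).
\]
For $e^{xQ}h$, couple two copies started at $k$ and $k-1$. If they still differ by one at time $x$, use the inequalities for $h$. If they have met, use the monotonicity in $j$. $\blacksquare$

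\begin{lemma}\label{lem:2}
For a constant impatience time and any stationary input $A$, the limit $B(A)$ exists.
\end{lemma}

{\em Proof.} Compare a system with $n+n'$ customers to a system that receives only the last $n'$ of them, the late customers. Let $k$ and $k'$ be the numbers present, with the deaths coupled as above. The inequality $k\geq k'$ is preserved by deaths and arrivals. The deadline of an early customer truncates $k$ at a level that is at least $c$ plus the number of late arrivals so far, and hence at least $k'$. The deadline of a late customer truncates $k$ and $k'$ at the same level.

Thus $k\geq k'$ throughout, and a late customer who is lost in the second system is also lost in the first. The early customers are not affected by the late ones, so
\[
L_{n+n'}(a_1,\ldots,a_{n+n'-1})\geq L_n(a_1,\ldots,a_{n-1})+L_{n'}(a_{n+1},\ldots,a_{n+n'-1}).
\]
By stationarity $EL_n$ is superadditive. As $0\leq EL_n\leq n$, the ratio $EL_n/n$ converges. $\blacksquare$

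\begin{lemma}\label{lem:3}
Let the impatience time be constant, and let $(A,A')$ be a jointly stationary pair of inputs satisfying (\ref{eq:mart}). If $P(A_0'\neq A_0)>0$, then $B(A')>B(A)$.
\end{lemma}

{\em Proof.} Fix $n>c+1$ and a realization of $(A,A')$. For $0\leq u\leq1$ put
\[
a_i=(1-u)A_i+uA_i',\qquad \phi(u)=L_n(a_1,\ldots,a_{n-1}).
\]
The function $\phi$ is convex. The interval $[0,1]$ splits into finitely many pieces, on each of which $(\mathbf{t},\mathbf{s})$ stays in one cell. Inside a piece, $\phi''$ is given by (\ref{eq:sum}) with $f(j)=j$. We bound it from below.

Let $1\leq i\leq n-c-1$, and let $e_i$ be the probability that customer $i$ finds the system empty. With probability $e_ie^{-\mu a_i}$ he finds it empty and is still in service when customer $i+1$ arrives. On this event arrival $i$ sets $z$ to zero, since $\rho_0=0$, and no loss occurs before arrival $i+1$. That arrival therefore finds $k=1$ and $z=A_i'-A_i$. As $\rho_1\geq1/2$, it contributes at least
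\[
\tfrac12\mu^2(A_i'-A_i)^2\,\nabla h(1,j)
\]
to $S$, where $h$ is the tail following arrival $i+1$.

To estimate $\nabla h(1,j)$, couple two copies started just after arrival $i+1$ with one and with no customer. They differ by one until they meet, and they meet through a death or a loss in the upper copy. Before that neither has a loss. So $\nabla h(1,j)$ is the probability that they meet through a loss. This happens if the upper copy completes no service before the deadline of customer $i+c+1$. Hence
\[
\nabla h(1,j)\geq\exp\{-c\mu(a_{i+1}+\cdots+a_{i+c}+\tau)\}.
\]

Now let $u\leq1/2$, so that $A_p/2\leq a_p\leq A_p+A_p'$ for all $p$. Let $\nu_i$ be the number of integers $p\leq i-1$ with $A_p+\cdots+A_{i-2}\leq2\tau$, an empty sum being zero. By the ergodic theorem $\nu_i$ is a.s.\ finite, because the $A_p$ are positive. Just after arrival $i-1$ at most $c+\nu_i$ customers are present, and a nonempty system completes services at rate at least $\mu$. Thus $e_i\geq\epsilon_i>0$, where
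\[
\epsilon_i=e^{-\mu A_{i-1}/2}\sum_{l\geq c+\nu_i}\frac{(\mu A_{i-1}/2)^l}{l!}.
\]
For $i=1$ this is trivial, as $e_1=1$. Altogether, $\phi''(u)\geq\sum_{i=1}^{n-c-1}Z_i$ for all but finitely many $u\in[0,1/2]$, where
\[
Z_i=\tfrac12\mu^2(A_i'-A_i)^2\,\epsilon_i\exp\Big\{-c\mu\Big(\tau+\sum_{p=i}^{i+c}(A_p+A_p')\Big)\Big\}.
\]
The sequence $(Z_i)$ is stationary and does not depend on $n$ or $u$. By assumption $EZ_0>0$.

Since $\phi$ is convex on $[0,1]$,
\[
\phi(1)-2\phi(\tfrac12)+\phi(0)\geq\int_0^{1/2}u\,\phi''(u)\,du\geq\frac18\sum_{i=1}^{n-c-1}Z_i .
\]
Theorem \ref{th:1}, (\ref{eq:mart}) and Jensen's inequality give $E\phi(\frac12)\geq E\phi(0)$. Therefore
\[
E\phi(1)-E\phi(0)\geq(n-c-1)EZ_0/8.
\]
Dividing by $n$ and letting $n\to\infty$ gives $B(A')-B(A)\geq EZ_0/8>0$. $\blacksquare$

\begin{lemma}\label{lem:4}
In a MAP with $m$ phases, the distribution of an inter-arrival time, given that the phases just after the two arrivals are $p$ and $q$, is of phase type with at most $m$ phases.
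\end{lemma}

{\em Proof.} Let $\mathbf{d}$ be column $q$ of $D_1$, and put $\mathbf{w}=(-D_0)^{-1}\mathbf{d}$. Then $w_l$ is the probability that, starting from phase $l$, the next arrival leads to phase $q$. For a possible pair $(p,q)$ we have $w_p>0$, and the conditional density is $(e^{D_0x}\mathbf{d})_p/w_p$.

If $w_l=0$, then row $l$ of $D_0\mathbf{w}=-\mathbf{d}$ shows that $d_l=0$ and that $D_0$ has no transition from $l$ to a phase $l'$ with $w_{l'}>0$. Such phases $l$ do not contribute to the density and may be deleted. On the remaining phases put
\[
T=\mathrm{diag}(\mathbf{w})^{-1}D_0\,\mathrm{diag}(\mathbf{w}).
\]
This matrix has nonnegative off-diagonal elements, and $(-T\mathbf{e})_l=d_l/w_l\geq0$. The density equals $(e^{Tx}(-T\mathbf{e}))_p$, which is the phase type density with matrix $T$ and initial phase $p$. $\blacksquare$

\end{document}
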